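# Relaxation at Resonance in Multiple Control Problems of Sobolev Type with Nonlocal Fractional Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which nonlocal conditions allow relaxation when no smallness or nonresonance assumption is made. We consider control-affine Lipschitz systems of Sobolev type, of Caputo order $0<\alpha<1$, with mixed nonconvex constraints and a condition $\int x\,d\nu=x_0$. The control operators have dense range, the convexified constraints have only strongly exposed boundary points, and, in infinite dimension, $\nu$ has nonzero total mass. We prove that, if the support of $\nu$ is Lebesgue null, then every relaxed solution is a limit, in trajectory, controls and costs, of ordinary solutions that satisfy the nonlocal condition exactly. This holds for every datum and all Lipschitz constants. It fails for a suitable measure on any closed set of positive measure containing the initial time. It also fails for $\alpha=1$, already with a four-point condition.

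## 1 Introduction

Fractional derivatives describe processes whose rate of change depends on their whole history, as in viscoelastic and porous media [1]. Two further features often appear in such models. The derivative may stand under an unbounded operator, which gives an equation of Sobolev type. The initial state may be known only through a nonlocal condition [2], such as
$$x(0)+c_1x(t_1)+\dots+c_Nx(t_N)=x_0 .$$

When the constraints or costs of a control problem are not convex, one convexifies them. This is justified if relaxed solutions can be approximated by ordinary ones. For fractional initial value problems, such theorems were proved by Liu, Liu and Fu [3]; see also [4] for impulsive systems. Nonlocal control conditions were considered by Debbouche and Nieto [5]. Debbouche, Nieto and Torres [6] studied a minimax problem for Sobolev type systems with several controls, and their paper is our starting point.

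A nonlocal condition makes approximation harder, because an error committed late in time changes the initial state. No size restriction on the nonlocal term is stated in [6]. However, the convergence proof there ends with Gronwall's inequality, which absorbs such a term only if it is small. For first order inclusions, Bilal et al. [7] prove nonlocal relaxation under a smallness condition on the Lipschitz constants. For ordinary differential equations with endpoint constraints, one assumes instead that the trajectory is normal or that the linearized constraints are onto; see Warga [8], Dmitruk [9], and Palladino and Vinter [10]. Those hypotheses must be checked along each trajectory.

This leads to our question: *for which nonlocal conditions does relaxation hold whatever the coefficients, the Lipschitz nonlinearity and the datum may be?* In particular, we allow resonance, where the linearized nonlocal problem has nontrivial solutions.

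We answer the question for conditions $\int x\,d\nu=x_0$ and control-affine systems. We assume that the control operators have dense range, that the convexified constraints are strictly convex in the sense of (S4) below, and that $\nu$ has nonzero total mass if the state space is infinite dimensional. Unlike [6], we put no control in the nonlocal condition. The results are as follows.

- For $0<\alpha<1$ and a closed set $K\ni0$ of times, relaxation holds for all such systems with $\operatorname{supp}\nu\subset K$ if and only if $K$ is Lebesgue null (Theorems 5.1 and 5.3).
- In finite dimension, relaxation holds for every multi-point condition, even a nonlinear or discontinuous one (Corollary 5.1).
- Memory is essential. One and the same infinite dimensional system has the relaxation property for all $\alpha<1$, while for $\alpha=1$ it has a relaxed solution and no ordinary one. None of the three assumptions above can be omitted either (Theorem 5.4).

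To our knowledge, these results are new. The idea is to keep a small set of times in reserve and to repair the nonlocal condition from there. When $\alpha<1$, the repair is always possible, by a unique continuation property from sets of positive measure.

Related properties of other fractional operators are proved in [11,12]. Our proof of unique continuation subtracts Taylor polynomials from the kernel, as Jerison and Kenig [13] do. It is an elementary one-dimensional analogue of the scheme used by Prasad [14] for the fractional Laplacian. The passage from bounded potentials to nonlinear equations by a fixed point argument comes from controllability theory [15].

Section 2 states the problems and the assumptions. Section 3 proves unique continuation and the solvability results that follow from it. Section 4 constructs ordinary solutions. Section 5 contains the main theorems and the counterexamples, and Section 6 concludes.

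## 2 Preliminaries

Let $I=[0,a]$. Except in Theorem 5.4, $0<\alpha<1$. Consider the system
$$L\,{}^CD_t^\alpha[Mx(t)]+Ex(t)=f(t,x(t))+\sum_{i=1}^rB_i(t)u_i(t),\qquad t\in I, \tag{1}$$
$$\int_Ix\,d\nu_l=x_{0,l},\qquad l=1,\dots,m, \tag{2}$$
where the $\nu_l$ are finite signed Borel measures on $I$. The original and the convexified constraints are
$$u_i(t)\in U_i(t,x(t))\quad\text{a.e.}, \tag{3}$$
$$u_i(t)\in V_i(t,x(t)):=\operatorname{cl}\operatorname{conv}U_i(t,x(t))\quad\text{a.e.} \tag{4}$$

We fix $p\in\,]1/\alpha,\infty[$ and an arbitrary $k>0$. The following assumptions hold throughout.

**(H1)** $X,Y,Z,T$ are nonzero real separable Banach spaces, and $Y,Z,T$ are reflexive. The operators $L:D(L)\subset Z\to Y$ and $M:D(M)\subset X\to Z$ are linear bijections, and $D(L)$ is dense. The operator $E$ is linear and defined on $D(M)$. The operators $M^{-1}:Z\to X$ and $EM^{-1}:Z\to Y$ are bounded, and $\Lambda:=L^{-1}:Y\to Z$ is compact. Finally, $B_i\in L^\infty(I,\mathcal L(T,Y))$.

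**(H2)** $f:I\times X\to Y$ is measurable in $t$ and $k$-Lipschitz in $x$, with $f(\cdot,0)\in L^p(I,Y)$.

**(H3)** $U_i:I\times X\rightrightarrows T$ has nonempty closed values, is measurable in $t$, and is $k$-Lipschitz in $x$ for the Hausdorff metric. The function $t\mapsto\sup\{\|v\|:v\in U_i(t,0)\}$ belongs to $L^p(I)$.

**(H4)** $g_i:I\times X\times T\to\mathbb R$ is measurable in $t$ and $k$-Lipschitz in each of $x$ and $u$, with $g_i(\cdot,0,0)\in L^1(I)$.

We write $|S|$ for Lebesgue measure, $1_S$ for the indicator function and $\|\cdot\|_C$ for the supremum norm. For a function $\chi$ and a vector measure $\mu$ of finite variation, put
$$I_+^\alpha\chi(t)=\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}\chi(s)\,ds,\qquad I_-^\alpha\mu(t)=\frac1{\Gamma(\alpha)}\int_{]t,a]}(s-t)^{\alpha-1}d\mu(s).$$
Integrable functions are identified with measures. By Fubini's theorem, $I_-^\alpha\mu$ is integrable, and for bounded measurable $\chi$,
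$$\int_I\langle I_-^\alpha\mu,\chi\rangle\,dt=\int_I\langle d\mu,I_+^\alpha\chi\rangle. \tag{5}$$

**Definition 2.1.** A pair $(x,u)$, with $u=(u_1,\dots,u_r)\in L^p(I,T)^r$, solves (1) if $y=Mx\in C(I,Z)$ and
$$y=y(0)+\Lambda I_+^\alpha\Big[F(\cdot,y)+\sum_iB_iu_i\Big],\qquad F(t,y):=f(t,M^{-1}y)-EM^{-1}y. \tag{6}$$
We denote by $\mathcal R_U$ and $\mathcal R_V$ the sets of solutions of (1)–(2) that satisfy (3) and (4), respectively.

Let $g_i^{**}(t,x,\cdot)$ be the bipolar of the function equal to $g_i(t,x,\cdot)$ on $U_i(t,x)$ and to $+\infty$ elsewhere. As in [6], we consider the problems
$$\max_i\int_Ig_i(t,x(t),u_i(t))\,dt\longrightarrow\inf\quad\text{on }\mathcal R_U, \tag{P}$$
$$\max_i\int_Ig_i^{**}(t,x(t),u_i(t))\,dt\longrightarrow\inf\quad\text{on }\mathcal R_V, \tag{RP}$$
and we use the weak norm $\|v\|_\omega=\sup_{0\le t_1\le t_2\le a}\|\int_{t_1}^{t_2}v\,dt\|$.

**Definition 2.2.** A solution $(x_*,u_*)\in\mathcal R_V$ is *approximable* if the quantity
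$$\|Mx-Mx_*\|_C+\sum_i\|u_i-u_{i,*}\|_\omega+\sum_i\|g_i(\cdot,x,u_i)-g_i^{**}(\cdot,x_*,u_{i,*})\|_\omega \tag{7}$$
has infimum zero over $(x,u)\in\mathcal R_U$. It is *pure* on a set if, a.e. on that set and for all $i$, one has $u_{i,*}\in U_i(t,x_*)$ and $g_i^{**}(t,x_*,u_{i,*})=g_i(t,x_*,u_{i,*})$.

Convergence in (7) implies convergence of the trajectories in $C(I,X)$ and weak convergence of the controls in $L^p(I,T)$.

The following structural assumptions are imposed only where stated.

**(S1)** The supports of $\nu_1,\dots,\nu_m$ are Lebesgue null.

**(S2)** Either $m=1$ and $\nu_1(I)\ne0$, or $\dim Z<\infty$.

**(S3)** Each $B_i(t)$ has dense range for a.e. $t$.

**(S4)** Every boundary point of each $V_i(t,x)$ is strongly exposed.

A point $u$ of a convex set is strongly exposed if some $\zeta\in T^*$ attains its maximum over the set at $u$ and every maximizing sequence converges to $u$. Assumption (S4) is automatic when $T=\mathbb R$. It also holds for singletons, for strictly convex bodies in $\mathbb R^n$, and for balls in a Hilbert space.

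We use two elementary facts. First, let $W$ be a Banach space and $P\in L^\infty(I,\mathcal L(W))$. By the Neumann series, the maps $\chi\mapsto\chi-I_\pm^\alpha(P\chi)$ are invertible on $C(I,W)$ and on $L^1(I,W)$. Their inverses have norm at most $E_\alpha(\|P\|_\infty a^\alpha)$, where $E_\alpha$ is the Mittag-Leffler function. We call this the *Volterra estimate*. Second,
$$\Lambda I_+^\alpha:L^\infty(I,Y)\to C(I,Z)\quad\text{and}\quad\Lambda^*I_-^\alpha:L^1(I,Z^*)\to L^1(I,Y^*)\quad\text{are compact}. \tag{8}$$
Indeed, approximating the kernel $t^{\alpha-1}1_{\{t>0\}}$ in $L^1(-a,a)$ by polynomials gives compact operators that converge in norm.

**Lemma 2.1.** *Let $x\in C(I,X)$, let $u$ be a measurable selection of $V_i(\cdot,x)$, let $\Omega\subset I$ be measurable, and let $\delta>0$. There is a measurable selection $\hat u$ of $U_i(\cdot,x)$ such that*
$$\|1_\Omega(\hat u-u)\|_\omega+\big\|1_\Omega\big(g_i(\cdot,x,\hat u)-g_i^{**}(\cdot,x,u)\big)\big\|_\omega+\big\|\Lambda I_+^\alpha\big(1_\Omega B_i(\hat u-u)\big)\big\|_C\le\delta .$$

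*Proof.* There are selections $\hat u_n$ for which the first two terms, with $\Omega=I$, tend to zero. This is [6, Lemma 5.1], a standard selection result that does not involve the dynamics. The differences are dominated by fixed functions of $L^p$ and $L^1$, respectively. Approximating $\Omega$ by finite unions of intervals gives the same convergence for every $\Omega$.

Moreover, $\int_I\Psi(\hat u_n-u)\,ds\to0$ for operator-valued step functions $\Psi$. Hence the convergence is uniform for $\Psi$ in compact subsets of $L^{p'}(I,\mathcal L(T,Y))$. Since $p>1/\alpha$, the functions $s\mapsto(t-s)^{\alpha-1}1_{\Omega\cap[0,t[}(s)B_i(s)$, $t\in I$, form such a subset. ∎

**Lemma 2.2.** *Let $x\in C(I,X)$, let $\hat u$ be a measurable selection of $U_i(\cdot,x)$ on a measurable set $\Omega$, and let $\delta>0$. There is a continuous map $\theta:C(I,Z)\to L^1(\Omega,T)$ such that, a.e. on $\Omega$,*
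$$\theta(w)(t)\in U_i(t,x(t)+M^{-1}w(t)),\qquad\|\theta(w)(t)-\hat u(t)\|\le k\|M^{-1}w(t)\|+\delta .$$

*Proof.* The integrable selections of $U_i(\cdot,x+M^{-1}w)$ form a closed decomposable set that depends on $w$ in a Lipschitz way. By (H3), some of them satisfy the inequality strictly a.e. By [16, Proposition 4], the closure of the set of these selections is lower semicontinuous in $w$. A lower semicontinuous map on a separable metric space, with nonempty closed decomposable values, has a continuous selection [16, Theorem 3]. ∎

**Lemma 2.3.** *If $u$ is a strongly exposed point of $V_i(t,x)$, then $u\in U_i(t,x)$ and $g_i^{**}(t,x,u)=g_i(t,x,u)$.*

*Proof.* An exposing functional $\zeta$ has a maximizing sequence in the closed set $U_i(t,x)$, so $u\in U_i(t,x)$. Let $\varepsilon>0$. There is $c>0$ with $\langle\zeta,v-u\rangle\le-c$ for all $v\in U_i(t,x)$ such that $\|v-u\|\ge\varepsilon$. Hence, for large $N$, the affine function $v\mapsto g_i(t,x,u)-k\varepsilon+N\langle\zeta,v-u\rangle$ lies below $g_i(t,x,\cdot)$ on the bounded set $U_i(t,x)$. Thus $g_i^{**}(t,x,u)\ge g_i(t,x,u)-k\varepsilon$. The inequality $g_i^{**}\le g_i$ always holds on $U_i(t,x)$. ∎

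Finally, define the depth
$$\rho_i(t,x,u)=\inf_{\|\zeta\|_{T^*}=1}\ \sup_{v\in U_i(t,x)}\langle\zeta,v-u\rangle .$$
By separation, $u\in V_i(t,x)$ if and only if $\rho_i\ge0$, and $u$ is an interior point if and only if $\rho_i>0$. The depth is $1$-Lipschitz in $u$ and $k$-Lipschitz in $x$. It is measurable in $t$, because $T^*$ is separable.

## 3 Auxiliary Results

We start with unique continuation. This is the only step in the proof of relaxation that needs $\alpha<1$.

**Lemma 3.1.** *Assume (S1). Let $W$ be a Banach space, let $\sigma=\sum_l\eta_l\nu_l$ with $\eta_l\in W$, and let $\psi\in L^1(I,W)$. Suppose that*
$$q=I_-^\alpha(\sigma+\psi),\qquad\|\psi(t)\|\le C_0\|q(t)\|\quad\text{a.e.}$$
*If $q$ vanishes on a set $S\subset\,]0,b[$ of positive measure, where $b<a$, then $\sigma$ and $q$ vanish on $]b,a]$.*

*Proof.* Choose a density point $t_0\in S$ outside the supports of the $\nu_l$, and translate it to the origin. We work on $]0,a']$, where $a'=a-t_0$. Let $\mu$ be the restriction of $\sigma+\psi$ to this interval. There is $d\in\,]0,a'[$ such that $\sigma=0$ on $]0,d[$. Put
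$$N(\gamma)=\int_0^{a'}t^{-\gamma}\|q(t)\|\,dt,\qquad A(\gamma)=\int_{]0,a']}s^{\alpha-\gamma}\,d|\mu|(s).$$
The hypothesis on $\psi$ gives
$$A(\gamma)\le C_0N(\gamma-\alpha)+\int_{[d,a']}s^{\alpha-\gamma}\,d|\sigma|(s). \tag{9}$$

*Step 1: the kernel.* Write $(1-z)^{\alpha-1}=\sum_{i\ge0}c_iz^i$ for $0\le z<1$. Then
$$0<c_i=\prod_{j=1}^i\Big(1-\frac\alpha j\Big)\le(i+1)^{-\alpha}.$$
For an integer $n\ge0$ and $z>0$, let
$$\Theta_n(z)=(1-z)^{\alpha-1}1_{\{z<1\}}-\sum_{i<n}c_iz^i.$$
If $n<\gamma<n+1$, termwise integration on $]0,1[$ and on $]1,\infty[$ gives
$$\kappa(\gamma):=\frac1{\Gamma(\alpha)}\int_0^\infty z^{-\gamma}|\Theta_n(z)|\,dz=\frac1{\Gamma(\alpha)}\sum_{i\ge0}\frac{c_i}{|i+1-\gamma|}<\infty .$$
We have $(c_i)\in\ell^p$. The sequences $(|i+\frac12-n|^{-1})_i$ are bounded in $\ell^{p'}$ and tend to zero termwise as $n\to\infty$. Therefore
$$\kappa(n+\tfrac12)\to0. \tag{10}$$

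*Step 2: a weighted estimate.* Suppose that $n<\gamma<n+1$ and $A(\gamma)<\infty$. Then the moments $\mathfrak m_i=\int s^{\alpha-1-i}d\mu(s)$ exist for $i<n$. With $P(t)=\Gamma(\alpha)^{-1}\sum_{i<n}c_i\mathfrak m_it^i$, we have
$$q(t)-P(t)=\frac1{\Gamma(\alpha)}\int s^{\alpha-1}\Theta_n(t/s)\,d\mu(s)\quad\text{a.e.}$$
Tonelli's theorem yields
$$\int_0^{a'}t^{-\gamma}\|q-P\|\,dt\le\kappa(\gamma)A(\gamma).$$
In particular, $\int_{S\cap]0,a'[}t^{-\gamma}\|P\|\,dt<\infty$.

If $P\ne0$, then $\|P(t)\|\ge ct^{n-1}$ near $0$, for some $c>0$. For small $\varepsilon$, the last integral is then at least
$$c\,\varepsilon^{n-1-\gamma}\,\big|S\cap\,]0,\varepsilon[\,\big|\ge\tfrac c2\,\varepsilon^{n-\gamma},$$
which tends to infinity as $\varepsilon\to0$. Hence $P=0$, and so
$$\mathfrak m_i=0\quad(i<n),\qquad N(\gamma)\le\kappa(\gamma)A(\gamma). \tag{11}$$

*Step 3: vanishing near the origin.* We know that $N(0)<\infty$, and finiteness of $N$ at one exponent implies finiteness at all smaller ones. By (9) and (11), $N(\gamma-\alpha)<\infty$ implies $N(\gamma)<\infty$ for every noninteger $\gamma>0$. Thus $N$ and $A$ are finite everywhere, and all the moments $\mathfrak m_i$ vanish.

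For $\gamma=n+\frac12$ with $n\ge1$, we obtain
$$N(\gamma)\le\kappa(\gamma)\big(C_0a^\alpha N(\gamma)+d^{\alpha-\gamma}\|\sigma\|\big),$$
where $\|\sigma\|$ is the total variation. By (10), the first term on the right can be absorbed for large $n$. Hence $\int_0^{a'}(d/t)^\gamma\|q\|\,dt$ stays bounded as $n\to\infty$. It follows that $q=0$, and so $\psi=0$, a.e. on $]0,d[$.

*Step 4: conclusion.* The measure $s^{\alpha-1}d\mu(s)$ is now carried by $[d,a']$ and annihilates all polynomials in $1/s$. By the Weierstrass theorem, $\mu=0$. Since $\sigma$ is singular with respect to Lebesgue measure, $\sigma$ and $\psi$ vanish separately on $]0,a']$, and so does $q$. ∎

In the rest of this section and in Section 4, we assume (S1) and work in one of two cases. The subspace $Z_0$ contains the permitted changes of the initial state.

- **Case (A):** $m=1$, $\nu_1(I)\ne0$ and $Z_0=Z$.
- **Case (B):** $Z_0=\{0\}$, and either $\dim Z<\infty$ or $m=0$. Here $m=0$ means that (2) is absent.

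**Definition 3.1.** A pair $(j,S)$, with $1\le j\le r$ and $S\subset I$ measurable, is a *reserve* if:

1. $|S|>0$, and $B_j(t)$ has dense range for a.e. $t\in S$;
2. $S\subset\,]0,b[$ for some $b<a$ such that the restrictions of $\nu_1,\dots,\nu_m$ to $]b,a]$ are linearly independent.

Replacing $S$ by a subset of positive measure gives another reserve.

**Lemma 3.2.** *Let $(j,S)$ be a reserve and $R>0$. There is a constant $C$ with the following property. For every $G\in L^\infty(I,\mathcal L(Z,Y))$ with $\|G\|_\infty\le R$, and every $\phi\in C(I,Z)$, the problem*
$$w=\xi+\phi+\Lambda I_+^\alpha(Gw+B_jv),\qquad\int_Iw\,d\nu_l=0\quad(l=1,\dots,m) \tag{12}$$
*has a solution with $w\in C(I,Z)$, $\xi\in Z_0$, $v=0$ outside $S$, and $\max\{\|\xi\|,\|v\|_\infty\}\le C\|\phi\|_C$.*

*Proof.* The case $m=0$ is trivial, so let $m\ge1$.

*Step 1: duality.* Let $\mathcal T_G(\xi,v)=(\int w\,d\nu_l)_l\in Z^m$, where $w$ solves the first equation of (12) with $\phi=0$. For $\lambda\in(Z^*)^m$, let $q\in L^1(I,Y^*)$ solve
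$$q=I_-^\alpha\Big(\sum_l(\Lambda^*\lambda_l)\nu_l+\Lambda^*G^*q\Big). \tag{13}$$
The Volterra estimate gives, uniformly in $G$,
$$\|q\|_{L^1}\le C\sum_l\|\Lambda^*\lambda_l\|. \tag{14}$$
Apply (5) with $\chi=Gw+B_jv$, and use $\Lambda I_+^\alpha\chi=w-\xi$. This gives
$$\int_I\langle q,Gw+B_jv\rangle\,dt=\sum_l\Big\langle\lambda_l,\int_I(w-\xi)\,d\nu_l\Big\rangle+\int_I\langle q,G(w-\xi)\rangle\,dt .$$
After cancellation,
$$\langle\lambda,\mathcal T_G(\xi,v)\rangle=\Big\langle\sum_l\nu_l(I)\lambda_l+\int_IG^*q\,dt,\ \xi\Big\rangle+\int_S\langle B_j^*q,v\rangle\,dt. \tag{15}$$

*Step 2: a uniform lower bound.* We claim that there is $c>0$, independent of $G$, such that
$$\Big\|\sum_l\nu_l(I)\lambda_l+\int_IG^*q\,dt\Big\|_{Z_0^*}+\int_S\|B_j^*q\|\,dt\ge c\|\lambda\|. \tag{16}$$
Otherwise the left side tends to zero along a sequence $(G_n,\lambda_n,q_n)$ with $\|\lambda_n\|=1$. By compactness of $\Lambda^*$, together with (8), (13) and (14), we may assume that $\Lambda^*\lambda_{l,n}\to\eta_l$ in $Y^*$ and $q_n\to q$ in $L^1(I,Y^*)$.

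The functions $\psi_n=\Lambda^*G_n^*q_n$ satisfy $\|\psi_n\|\le R\|\Lambda\|\|q_n\|$, so they are uniformly integrable. Since $Y^*$ is reflexive, Dunford's theorem [17] gives a subsequence converging weakly in $L^1(I,Y^*)$ to some $\psi$. Weak lower semicontinuity of $\int_\Omega\|\cdot\|\,dt$, for every measurable $\Omega$, gives $\|\psi\|\le R\|\Lambda\|\|q\|$ a.e. Moreover,
$$q=I_-^\alpha\Big(\sum_l\eta_l\nu_l+\psi\Big),\qquad B_j^*q=0\quad\text{a.e. on }S.$$

Since $B_j(t)^*$ is injective on $S$, we get $q=0$ a.e. on $S$. By Lemma 3.1, $\sum_l\eta_l\nu_l=0$ on $]b,a]$. Linear independence gives $\eta_l=0$ for all $l$, and then $q_n\to0$ by (14).

In case (A), the first term of (16) now shows that $\nu_1(I)\lambda_n\to0$. In case (B), $\Lambda^*$ is injective on the finite dimensional space $Z^*$, because $D(L)$ is dense. In both cases $\lambda_n\to0$, a contradiction.

*Step 3: surjectivity.* The admissible pairs with $\|\xi\|\le1$ and $\|v\|_\infty\le1$ form a convex weakly compact subset of $Z\times L^p(I,T)$. Their image under $\mathcal T_G$ is therefore closed and convex. By (15), its support function is the left side of (16). Hence it contains the ball of radius $c$.

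By the Volterra estimate, the contribution of $\phi$ to $(\int w\,d\nu_l)_l$ has norm at most $C\|\phi\|_C$. It can thus be cancelled by a pair $(\xi,v)$ of the required size. ∎

Because the constant does not depend on $G$, the lemma extends to nonlinear equations.

**Lemma 3.3.** *Let $(j,S)$ be a reserve and $R>0$. There is a constant $C$ with the following property. Let $\delta>0$ and $\phi\in C(I,Z)$ with $\|\phi\|_C\le\delta$. Let $\Delta:C(I,Z)\to L^1(I,Y)$ be continuous and satisfy*
$$\|\Delta(w)(t)\|\le R(\|w(t)\|+\delta)\quad\text{a.e.} \tag{17}$$
*Then the problem*
$$w=\xi+\phi+\Lambda I_+^\alpha(\Delta(w)+B_jv),\qquad\int_Iw\,d\nu_l=0\quad(l=1,\dots,m) \tag{18}$$
*has a solution with $\xi\in Z_0$, $v=0$ outside $S$, and $\|w\|_C+\|v\|_\infty\le C\delta$.*

*Proof.* Since $Z$ is reflexive, it has an equivalent norm whose duality map $\mathcal J:Z\to Z^*$ is single-valued and continuous [18, Chapter 32]. We use this norm, so that $\|\mathcal Jz\|=\|z\|$ and $\langle\mathcal Jz,z\rangle=\|z\|^2$. For $z\in C(I,Z)$, define
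$$G_z(t)h=\frac{\langle\mathcal Jz(t),h\rangle}{\|z(t)\|^2+\delta^2}\,\Delta(z)(t),\qquad e_z(t)=\frac{\delta^2}{\|z(t)\|^2+\delta^2}\,\Delta(z)(t).$$
Then $\Delta(z)=G_zz+e_z$, $\|G_z\|_\infty\le2R$ and $\|e_z\|_\infty\le2R\delta$.

Let $\Phi(z)$ be the set of $w\in C(I,Z)$ that satisfy
$$w=\xi+\phi+\Lambda I_+^\alpha(G_zw+e_z+B_jv),\qquad\int_Iw\,d\nu_l=0\quad(l=1,\dots,m),$$
for some $\xi\in Z_0$ and some $v$ vanishing outside $S$, with $\max\{\|\xi\|,\|v\|_\infty\}\le C_1\delta$. By Lemma 3.2, a constant $C_1$ depending only on the system, the reserve and $R$ makes every $\Phi(z)$ nonempty. These sets are convex. By the Volterra estimate, their elements satisfy $\|w\|_C\le C_2\delta$.

By (8), all the functions $w-\xi$ lie in one compact subset of $C(I,Z)$. In case (B), $\xi=0$. In case (A),
$$\xi=-\nu_1(I)^{-1}\int_I(w-\xi)\,d\nu_1 .$$
Hence all the sets $\Phi(z)$ lie in one convex compact set.

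The graph of $\Phi$ is closed. Indeed, let $z_n\to z$ and $w_n\to w$, with $w_n\in\Phi(z_n)$. Then $\xi_n=w_n(0)-\phi(0)$ converges, and a subsequence of $v_n$ converges weakly in $L^p$. The limits obey the same restrictions. Also, $G_{z_n}w_n+e_{z_n}\to G_zw+e_z$ boundedly and in measure, hence in $L^p$. Thus $w\in\Phi(z)$.

The Kakutani–Fan–Glicksberg theorem gives $w\in\Phi(w)$, and this $w$ solves (18). ∎

## 4 Existence for Multiple Control Systems

We first change the controls outside a reserve and restore the nonlocal condition. Fix $\tau\in[0,a[$, with $\tau=0$ in case (A). For a reserve $(j,S)$ with $S\subset\,]\tau,a]$, put
$$\Omega_j(S)=\,]\tau,a]\setminus S,\qquad\Omega_i(S)=\,]\tau,a]\quad(i\ne j).$$

**Lemma 4.1.** *For each such reserve there is a constant $C_S$ with the following property. Let $(x,u)$ solve (1)–(2). Let $\hat u_i$ be a measurable selection of $U_i(\cdot,x)$ on $\Omega_i(S)$, extended by $u_i$ elsewhere. Suppose that*
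$$\phi:=\Lambda I_+^\alpha\sum_iB_i(\hat u_i-u_i)\quad\text{satisfies}\quad\|\phi\|_C\le\delta,$$
*where $\delta>0$. Then (1)–(2) has a solution $(\tilde x,\tilde u)$ such that $\tilde u_i\in U_i(t,\tilde x)$ a.e. on $\Omega_i(S)$ and*
$$\|M\tilde x-Mx\|_C\le C_S\delta,\qquad\|\tilde u_i-\hat u_i\|_\infty\le C_S\delta .$$
*In case (B), it coincides with $(x,u)$ on $[0,\tau]$.*

*Proof.* Take $\theta_i$ from Lemma 2.2 on $\Omega_i(S)$, and extend $\theta_i(w)$ by $u_i$ elsewhere. With $y=Mx$, set
$$\Delta(w)=1_{]\tau,a]}\big[F(\cdot,y+w)-F(\cdot,y)\big]+\sum_iB_i\big(\theta_i(w)-\hat u_i\big).$$
This map is continuous and satisfies (17), with $R$ depending only on the system. Let $(w,\xi,v)$ be given by Lemma 3.3.

In case (B), $\xi=0$ and the functions $\phi$, $\Delta(w)$ and $v$ vanish on $[0,\tau]$. Hence $w=0$ there. In both cases, therefore, the indicator in $\Delta(w)$ can be removed. Define
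$$\tilde x=x+M^{-1}w,\qquad\tilde u_j=\theta_j(w)+v,\qquad\tilde u_i=\theta_i(w)\quad(i\ne j).$$
Adding (6) and (18) shows that $(\tilde x,\tilde u)$ solves (1)–(2). The remaining assertions follow from Lemmas 2.2 and 3.3. ∎

We now let the reserve shrink to a null set. The constants $C_S$ may blow up, but this does no harm because $\delta$ is chosen after $S$. The next theorem does not use (S4), and it needs dense range only on the reserve.

**Theorem 4.1.** *Assume (S1) and case (A) or (B). Let $(x_*,u_*)\in\mathcal R_V$. Suppose that, for some reserve $(j,S)$,*
$$u_{j,*}(t)\in\operatorname{int}V_j(t,x_*(t))\quad\text{for a.e. }t\in S.$$
*Then $(x_*,u_*)$ is approximable. In case (B), if moreover $S\subset\,]\tau,a]$ and $(x_*,u_*)$ is pure on $[0,\tau]$, the approximating solutions can be taken equal to it on $[0,\tau]$.*

*Proof.* For the first assertion, take $\tau=0$. After shrinking $S$, we have $\rho_j(t,x_*,u_{j,*})\ge\rho$ on $S$, for some $\rho>0$. Let $\varepsilon\in\,]0,1]$ satisfy $(1+k\|M^{-1}\|)\varepsilon\le\rho$. Choose measurable sets
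$$S\supset S_1\supset S_2\supset\cdots,\qquad0<|S_n|\le\varepsilon/n.$$

*Step 1: construction.* Starting from $(x^0,u^0)=(x_*,u_*)$, we construct $(x^n,u^n)\in\mathcal R_V$ with $u_i^n\in U_i(t,x^n)$ a.e. on $\Omega_i(S_n)$.

For $n=1$, obtain $\hat u^1$ by replacing each $u_{i,*}$ on $\Omega_i(S_1)$ by a selection from Lemma 2.1. For $n\ge2$, obtain $\hat u^n$ from $u^{n-1}$ by replacing only $u_j^{n-1}$, on $S_{n-1}\setminus S_n$, by a selection from Lemma 2.1 along $x^{n-1}$.

At each step, take the error in Lemma 2.1 at most $\varepsilon$, and so small that Lemma 4.1 for the reserve $(j,S_n)$ gives a solution $(x^n,u^n)$ with
$$\|Mx^n-Mx^{n-1}\|_C\le2^{-n}\varepsilon,\qquad\|u_i^n-\hat u_i^n\|_\infty\le2^{-n}\varepsilon. \tag{19}$$
On $S_n$, the $j$th control has never been replaced, so $\|u_j^n-u_{j,*}\|\le\varepsilon$ there. Consequently,
$$\rho_j(t,x^n,u_j^n)\ge\rho-(1+k\|M^{-1}\|)\varepsilon\ge0\quad\text{a.e. on }S_n.$$
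If $\tau>0$, nothing has changed on $[0,\tau]$. Hence $(x^n,u^n)\in\mathcal R_V$, and the induction continues.

*Step 2: the limit.* By (19), $Mx^n$ converges uniformly to a function $Mx$ with $\|Mx-Mx_*\|_C\le\varepsilon$. Almost every $t$ lies outside some $S_N$, and then $\hat u^n(t)=u^{n-1}(t)$ for all $n>N$. By (19), $u^n$ converges a.e. to some $u$. By (H3) and dominated convergence, it converges in $L^p$.

We can thus pass to the limit in (2) and (6). Since the $U_i$ have closed values and are Lipschitz in $x$, constraint (3) holds. Therefore $(x,u)\in\mathcal R_U$.

*Step 3: the error.* On $\Omega_i(S_1)$, estimate (19) gives $\|u_i-\hat u_i^1\|\le\varepsilon$, and hence
$$|g_i(t,x,u_i)-g_i(t,x_*,\hat u_i^1)|\le k(1+\|M^{-1}\|)\varepsilon .$$
By the choice of $\hat u^1$, these sets contribute at most $C\varepsilon$ to (7), with $C$ independent of $\varepsilon$. The interval $[0,\tau]$ contributes nothing, by purity.

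It remains to consider the $j$th control and cost on $S_1$. By (H3) and (H4), their errors are bounded by an integrable function independent of $\varepsilon$. Here we use that $|g_j^{**}|$ on $V_j$ is at most the supremum of $|g_j|$ on $U_j$. Since $|S_1|\le\varepsilon$, the quantity (7) tends to zero with $\varepsilon$. ∎

## 5 Main Results

**Theorem 5.1.** *Let $0<\alpha<1$, and assume (H1)–(H4) and (S1)–(S4). Then, for all data $x_{0,l}$, every $(x_*,u_*)\in\mathcal R_V$ is approximable.*

*Proof.* Let $\Sigma$ be the set of times at which $\rho_i(t,x_*,u_{i,*})>0$ for some $i$. By (S4) and Lemma 2.3, the solution is pure outside $\Sigma$. If $|\Sigma|=0$, there is nothing to prove.

Otherwise, let $\tau=\operatorname{ess\,inf}\Sigma<a$, and define
$$\mathcal N(b)=\Big\{c\in\mathbb R^m:\sum_lc_l\nu_l=0\text{ on }]b,a]\Big\}.$$
These subspaces increase with $b$, and $\mathcal N(\tau)=\bigcap_{b>\tau}\mathcal N(b)$. Hence $\mathcal N(b)=\mathcal N(\tau)$ for some $b\in\,]\tau,a[$. By the definition of $\tau$, there are an index $j$ and a set $S\subset\,]\tau,b[$ of positive measure on which $u_{j,*}$ is interior.

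Suppose first that $m=1$, $\nu_1(I)\ne0$ and $\mathcal N(\tau)=\{0\}$. Then $(j,S)$ is a reserve, and the first assertion of Theorem 4.1 applies in case (A).

In all other situations, replace (2) by equivalent linear combinations such that $\nu_1,\dots,\nu_{m'}$ are independent on $]b,a]$ and the remaining measures are carried by $[0,\tau]$. This is possible because $\mathcal N(b)=\mathcal N(\tau)$. By (S2), either $m'=0$ or $\dim Z<\infty$.

Apply Theorem 4.1 in case (B), keeping only the first $m'$ conditions. The approximating trajectories equal $x_*$ on $[0,\tau]$, so they satisfy the remaining conditions too. ∎

**Theorem 5.2.** *Under the assumptions of Theorem 5.1, $\mathcal R_U\ne\emptyset$ if and only if $\mathcal R_V\ne\emptyset$, and*
$$\inf(P)=\inf(RP)\quad\text{in }[-\infty,+\infty].$$
*Every optimal solution of (RP) is the limit, in the sense of (7), of a minimizing sequence for (P).*

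*Proof.* We have $\mathcal R_U\subset\mathcal R_V$ and $g_i^{**}\le g_i$ on $U_i$, so $\inf(RP)\le\inf(P)$. By Theorem 5.1, each element of $\mathcal R_V$ is a limit of elements of $\mathcal R_U$ along which all $r$ costs converge to the relaxed costs. Their maximum converges too, and all the assertions follow. ∎

**Corollary 5.1.** *Let $\dim Z<\infty$, and assume (S3) and (S4). The conclusions of Theorems 5.1 and 5.2 hold when (2) is replaced by $h(x(t_1),\dots,x(t_m))=0$, for arbitrary points $t_l\in I$ and an arbitrary map $h$.*

*Proof.* Given a relaxed solution $(x_*,u_*)$, apply Theorem 5.1 with the Dirac measures $\nu_l=\delta_{t_l}$ and the data $x_{0,l}=x_*(t_l)$. Then repeat the proof of Theorem 5.2. ∎

**Example 5.1.** Consider the fractional equation of Benjamin–Bona–Mahony type
$$(1-\partial_s^2)\,{}^CD_t^\alpha x+\partial_sx=\varphi(x,\partial_sx)+u,\qquad0<s<\pi,$$
with Dirichlet conditions, a Lipschitz function $\varphi$, and the on–off constraint $\|u(t)\|_{L^2}\in\{0,1\}$. Take $X=Z=H_0^1$, $Y=T=L^2$, $L=1-\partial_s^2$ and $M$ the identity. Theorem 5.1 applies to every condition $x(0)+\sum_lc_lx(t_l)=x_0$ with finitely many terms and $1+\sum_lc_l\ne0$, however large the $c_l$ and the Lipschitz constant are.

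We now show that (S1) is the exact condition on the set of observation times.

**Theorem 5.3.** *Let $0<\alpha<1$, and let $K\subset I$ be closed, with $0\in K$ and $|K|>0$. There is a scalar system satisfying (H1)–(H4) and (S2)–(S4), with $m=1$, $\operatorname{supp}\nu_1\subset K$ and $\nu_1(I)\ne0$, such that $\mathcal R_V\ne\emptyset$ and $\mathcal R_U=\emptyset$.*

*Proof.* Choose $b$ such that $S=K\cap[0,b]$ and $K'=K\cap\,]b,a]$ both have positive measure. Put $b'=\operatorname{ess\,sup}K'$.

*Step 1: the measure.* We use a penalized form of classical balayage. Let $q_n\in C(I)$ solve
$$q_n=I_-^\alpha(1_{K'}-n1_Sq_n).$$
Equivalently, $q_n=Q_n(1_{K'}+n1_{I\setminus S}\,q_n)$, where $Q_n=(1+nI_-^\alpha)^{-1}I_-^\alpha$. The kernel of $Q_n$ is $t^{\alpha-1}E_{\alpha,\alpha}(-nt^\alpha)$. It lies between $0$ and $t^{\alpha-1}/\Gamma(\alpha)$, because $s\mapsto E_{\alpha,\alpha}(-s)$ is completely monotone [19].

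The Neumann series therefore gives $q_n\ge0$. It follows that $q_n\le I_-^\alpha1_{K'}$, with equality on $[b,a]$. Moreover, $q_n(0)\ge0$ implies
$$a^{\alpha-1}\int_Snq_n\,dt\le a^\alpha/\alpha .$$

Along a subsequence, $q_n$ converges weakly-star in $L^\infty$ to a function $q\ge0$. We may also assume that the measures $(1_{K'}-n1_Sq_n)\,dt$ converge weakly-star to a measure $\sigma$ supported in $K$. Then $q=0$ a.e. on $S$, and $q>0$ a.e. on $]b,b'[$. Passing to the limit in (5) gives
$$\int_I(x-x(0))\,d\sigma=\int_Iq\chi\,dt\quad\text{whenever }x=x(0)+I_+^\alpha\chi,\ \chi\in L^\infty(I). \tag{20}$$
Set $\nu_1=\sigma-\sigma(I)\delta_0-1_Kq\,dt$. Its support lies in $K$, and $\nu_1(I)=-\int_Kq\,dt<0$.

*Step 2: the system.* Take zero cost and consider
$${}^CD_t^\alpha x=1_Kx+|x|+1_{I\setminus S}+u,\qquad\int_Ix\,d\nu_1=0,\qquad u\in\{-1,1\}.$$
The pair $x=0$, $u=-1_{I\setminus S}$ is a relaxed solution.

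Let $(x,u)$ be any relaxed solution, and let $\chi$ be the right side of the equation. By (20),
$$0=\int_Ix\,d\nu_1=\int_{I\setminus S}q\,(|x|+1+u)\,dt .$$
The integrand is nonnegative. Hence $x=0$, $u=-1$ and $\chi=0$ a.e. on $]b,b'[$. Thus
$$x(0)+\frac1{\Gamma(\alpha)}\int_0^b(t-s)^{\alpha-1}\chi(s)\,ds=0$$
for $b<t<b'$, and by analyticity for all $t>b$.

Letting $t\to\infty$ gives $x(0)=0$. Expanding in powers of $1/t$ then gives $\int_0^bs^i\chi\,ds=0$ for all $i\ge0$. Hence $\chi$ and $x$ vanish on $[0,b]$. The equation forces $u=0$ a.e. on $S$, so the solution is not ordinary. ∎

**Theorem 5.4.** *The remaining assumptions of Theorem 5.1 are needed in the following sense.*

1. *There is a system satisfying (H1)–(H4) and (S1)–(S4), with a four-point condition and with $L^{-1}$ and $M^{-1}$ compact, such that $\mathcal R_V\ne\emptyset$ for all $0<\alpha\le1$. For $\alpha<1$, all its relaxed solutions are approximable. For $\alpha=1$, it has no ordinary solution.*
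2. *For every $0<\alpha<1$, omitting any one of (S2), (S3), (S4) allows $\mathcal R_V\ne\emptyset$ and $\mathcal R_U=\emptyset$.*

*Proof.* All the examples have $r=1$, $E=0$ and zero cost. In each of them, $x=0$, $u=0$ is a relaxed solution.

*Step 1: a control operator.* Let $I=[0,3]$, $X=Y=Z=\ell^2(\{0,1,\dots\})$ and $T=\ell^2(\{1,2,\dots\})$. Superscripts denote coordinates. Take $L^{-1}=M^{-1}=\operatorname{diag}(2^{-n})_{n\ge0}$. Let $U(t)$ be the unit sphere of $T$ for $t\in[1,2]$, and $U(t)=\{0\}$ otherwise. Define
$$(B(t)u)^n=2^{-n}\sum_{j\ge1}2^{-j}(2^{-j}t)^n\,u^j,\qquad1\le t\le2,$$
and put $B(t)=B(1)$ at other times.

The $j$th coordinate of $B(t)^*z$ is $2^{-j}H_z(2^{-j}t)$, where $H_z(s)=\sum_nz^n(s/2)^n$ is analytic for $|s|<2$. The points $2^{-j}t$ accumulate at zero, so $B(t)^*$ is injective. Thus (S3) holds, and (S4) is clear.

For a bounded measurable control on $[1,2]$, define $\tilde u$ a.e. on $]0,1[$ by $\tilde u(2^{-j}t)=u^j(t)$. Then
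$$\Big(\int_1^2Bu\,dt\Big)^n=2^{-n}\int_0^1s^n\tilde u(s)\,ds .$$
By the Weierstrass theorem,
$$\int_1^2Bu\,dt=0\quad\Longrightarrow\quad u=0\text{ a.e. on }[1,2]. \tag{21}$$

*Step 2: order one.* Let $e_0$ be the first basis vector. Take
$$f(t,x)=1_{I\setminus[1,2]}(t)\,\big(x^0\ln2+\|x\|\big)e_0$$
and the condition
$$2x(0)-x(1)+2x(2)-x(3)=0,$$
whose total mass is $2$. For $\alpha<1$, Theorem 5.1 applies.

For $\alpha=1$, every relaxed solution satisfies
$$x^0(1)-2x^0(0)=\int_0^12^{1-s}\|x(s)\|\,ds,\qquad x^0(3)-2x^0(2)=\int_2^32^{3-s}\|x(s)\|\,ds .$$
The nonlocal condition says that these two integrals add up to zero. Hence $x(1)=x(2)=0$, and so $\int_1^2Bu\,dt=0$. By (21), $u=0$ on $[1,2]$, which violates (3). This proves item 1.

*Step 3: assumption (S2).* Keep the data of Step 1, and take $f=0$ and $x(0)=x(3)$. Then $\int_1^2(3-t)^{\alpha-1}Bu\,dt=0$. Applying (21) to $(3-t)^{\alpha-1}u$ again gives $u=0$ on $[1,2]$.

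*Step 4: assumptions (S3) and (S4).* In $\mathbb R^2$, consider
$${}^CD_t^\alpha x^1=u,\qquad{}^CD_t^\alpha x^2=|x^1|,\qquad x(0)=x(a),\qquad u\in\{-1,1\}.$$
The second equation forces $x^1=0$, and then $u=0$. With $T=\mathbb R$ and $Bu=(u,0)$, only (S3) fails. With $T=\mathbb R^2$, $B$ the identity and $U=\{-1,1\}\times\{0\}$, only (S4) fails. ∎

## 6 Conclusions

For Sobolev type systems of order $0<\alpha<1$ satisfying (H1)–(H4) and (S2)–(S4), a nonlocal condition with Lebesgue null support creates no relaxation gap. Neither smallness nor nonresonance is needed. Every closed set of positive measure containing the initial time supports a condition that does create a gap.

The reason is memory. An adjoint state that vanishes on a set of positive measure cannot have a later source with null support, so a small reserve of times is enough to restore the nonlocal condition. At order one, the relaxation theorem fails in infinite dimension.

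We have not claimed that (RP) attains its infimum. At resonance the set of trajectories can be unbounded, and attainment requires a separate a priori estimate.
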